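\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\ED}{\overset{\alpha}{E\!D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\top}}

\title{A Short Proof of the Second-Order Expansion of the
$\alpha$-Divergence Risk for a Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena expanded, up to the order $n^{-2}$, the $\alpha$-divergence risk of the
maximum likelihood estimator in a linear regression model with a known error
density. We give a short, self-contained proof of this expansion and of the
general parametric theorem behind it. Multiplying the likelihood equation by the
estimation error removes the need for a third-order expansion of the estimator,
and the remaining expectations follow from the central limit theorem. For
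regression the coefficient of $n^{-2}$ is obtained in closed form, without
computer algebra. It agrees with Sheena's general formula and corrects the
coefficients printed for particular error distributions: larger fourth moments
of the explanatory variables always increase it.
\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62J05

\section{Introduction}
Let $n$ independent observations be drawn from the model
\begin{equation}\label{model}
y=\beta\tp\tilde x+\sigma\epsilon,\qquad
\tilde x=(x_0,x_1,\dots,x_p)\tp,\quad x_0\equiv1,
\end{equation}
with unknown $\beta\in\mathbb R^{p+1}$ and $\sigma>0$. The error $\epsilon$ has a
known positive density $f$ and is independent of $x=(x_1,\dots,x_p)\tp$. An
affine change of $x$ lets us suppose that $E[\tilde x\tilde x\tp]$ is the identity.

For a family of positive densities $f_\theta$ with respect to a measure $\mu$,
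the $\alpha$-divergence from $\theta$ to the true value $\theta_0$ is
\begin{equation}\label{div}
D(\theta)=\frac1{a(1-a)}\Bigl(1-\int f_\theta^{\,a}f_{\theta_0}^{1-a}\,d\mu\Bigr),
\qquad a\triangleq\frac{1-\alpha}2 .
\end{equation}
For $\alpha=-1$ it is $\int f_\theta\log(f_\theta/f_{\theta_0})\,d\mu$, and for
$\alpha=1$ it is $\int f_{\theta_0}\log(f_{\theta_0}/f_\theta)\,d\mu$. The risk of
the maximum likelihood estimator (m.l.e.) $\hat\theta$ is
$\ED\triangleq E[D(\hat\theta)]$. In \eqref{model} we take for $\mu$ the product
of Lebesgue measure and the law of $x$.

The main result of Sheena \cite{SheenaReg} is the expansion
$\ED=(p+2)/(2n)+c/n^2+o(n^{-2})$ for \eqref{model}, together with a rule for
computing $c$. The coefficient is free of $(\beta,\sigma)$, and the law of $x$
enters it only through
\[
M_1\triangleq E|x|^4,\qquad
M_{2a}\triangleq\sum_{i,j,k=1}^p m_{ijk}^2,\qquad
M_{2b}\triangleq\sum_{k=1}^p\Bigl(\sum_{i=1}^p m_{iik}\Bigr)^2,
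\]
where $m_{ijk}\triangleq E[x_ix_jx_k]$. The derivation quotes a theorem for
general models from Sheena \cite{SheenaGen}, tabulates 38 expectations, and
combines them by a Mathematica program. The quoted theorem is itself proved by a
long calculation. The m.l.e.\ is expanded to the third order, following Eguchi
and Yanagimoto \cite{EY}, and its second, third and fourth moment tensors are
expressed by connections and curvatures. Earlier risk expansions for predictive
densities in curved exponential families are due to Komaki \cite{Komaki} and
Corcuera and Giummol\`e \cite{CG}. Misspecified models are treated in
\cite{SheenaMis}.

We prove both the general theorem and the regression formula from the beginning.
The main step is the identity \eqref{key} below, after which only the leading
term of the difference between the estimation error and the mean score is needed.
Gaining an order from a stationarity condition is a familiar idea in variational
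perturbation theory. We also use two standard devices: coordinates in which the
mixture connection vanishes at the true point (see Amari \cite{Amari}), and the
regression of the observed information on the score (Efron \cite{Efron}). No
result from information geometry is required.

Section \ref{sec:general} contains the two proofs. Section \ref{sec:homo} treats
the three error distributions studied in \cite{SheenaReg} and explains why the
coefficients printed there differ from ours. Appendix \ref{app:geo} checks that
our general formula is the same as Sheena's, and Appendix \ref{app:cond}
discusses the regularity conditions.

\section{Second-order risk of m.l.e.\ under $\alpha$-divergence}\label{sec:general}
We begin with a general family $f_\theta$, where $\theta$ ranges over an open
subset of $\mathbb R^d$. Expectations are taken under $\theta_0$, and $|\cdot|$
is the Euclidean norm of a vector, a matrix or the coefficients of a polynomial.
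We assume the following.
\begin{itemize}
\item[(H1)] Near $\theta_0$, $\log f_\theta(z)$ is $C^4$ in $\theta$, and its
derivatives of orders one to four are bounded by a function $e(z)$ with
$E[e^4]<\infty$. The Fisher information at $\theta_0$ is positive definite. Both
$\int f_\theta\,d\mu$ and $D(\theta)$ can be differentiated four times under the
integral sign.
\item[(H2)] For every $\delta>0$, with probability $1-o(n^{-2})$, $\hat\theta$
solves the likelihood equation and $|\hat\theta-\theta_0|\le\delta$.
\item[(H3)] For every $\delta>0$,
$E[D(\hat\theta);\,|\hat\theta-\theta_0|>\delta]=o(n^{-2})$.
\end{itemize}
These conditions are unaffected by a smooth change of coordinates near
$\theta_0$. If $|\alpha|<1$, then $D$ is bounded and (H3) follows from (H2). The
proof also works under the assumptions of \cite{SheenaGen}, on which
\cite{SheenaReg} relies (see Appendix \ref{app:cond}).

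Choose coordinates in which $\theta_0=0$ and the Fisher information there is the
identity $I$. At $\theta=0$ put
\begin{equation}\label{defA}
s\triangleq\frac{\nabla f_\theta}{f_\theta},\quad
B\triangleq\frac{\nabla^2f_\theta}{f_\theta},\quad
A\triangleq B-\sum_kE[Bs_k]\,s_k,\quad T_{ijk}\triangleq E[s_is_js_k].
\end{equation}
Thus $A$ is the residual of $B$ after regression on the score. Define
\begin{align*}
K_1&\triangleq E|A|^2,& K_2&\triangleq E[(\tr A)^2],& K_3&\triangleq E[s\tp As],\\
K_4&\triangleq E[|s|^2\tr A],& K_5&\triangleq E|s|^4,&
K_6&\triangleq\textstyle\sum_{i,j,k}T_{ijk}^2 .
\end{align*}

\begin{thm}\label{thm:gen}
Under {\upshape(H1)--(H3)}, $\ED=d/(2n)+c/n^2+o(n^{-2})$, where
\begin{equation}\label{cgen}
\begin{split}
24c={}&18K_1-9K_2+12(a-4)K_3+6aK_4\\
&+3(a^2-5a+10)K_5+4(a-5)K_6-12d .
\end{split}
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: Taylor polynomials.} Substitute
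$\theta_k-\frac12\theta\tp E[Bs_k]\theta$ for each $\theta_k$. This local change
of coordinates keeps $s$ and turns $B$ into $A$, so we may assume $B=A$.

Let $\rho_k$ and $\ell_k$ be the terms of degree $k$ in the Taylor expansions of
$f_\theta/f_0$ and $\ell\triangleq\log(f_\theta/f_0)$. Then
\[
\rho_1=s\tp\theta,\qquad \rho_2=\tfrac12\theta\tp A\theta,\qquad
E[\rho_1\rho_2]=0,\qquad E[\rho_k]=0\quad(1\le k\le4),
\]
and the series of the logarithm gives $\ell_1=\rho_1$,
$\ell_2=\rho_2-\frac12\rho_1^2$ and
\[
\ell_3=\rho_3-\rho_1\rho_2+\tfrac13\rho_1^3,\qquad
\ell_4=\rho_4-\rho_1\rho_3-\tfrac12\rho_2^2+\rho_1^2\rho_2-\tfrac14\rho_1^4 .
\]
Write $T(\theta)\triangleq E[\rho_1^3]=3E[\ell_3]$ and
$L_4(\theta)\triangleq E[\ell_4]$. For every $\alpha$ we have
$D=E[\varphi(f_\theta/f_0)]$ with $\varphi(1)=0$ and $\varphi''(r)=r^{a-2}$.
Therefore
\begin{align}
D(\theta)&=\tfrac12|\theta|^2+\tfrac{a-2}6T(\theta)+D_4(\theta)+o(|\theta|^4),
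\label{Dexp}\\
D_4(\theta)&\triangleq E\bigl[\rho_1\rho_3+\tfrac12\rho_2^2
+\tfrac{a-2}2\rho_1^2\rho_2+\tfrac{(a-2)(a-3)}{24}\rho_1^4\bigr].\nonumber
\end{align}

\emph{Step 2: The likelihood equation.} Let $S$, $W$ and $V$ be the sample means
of the vector $s$, the matrix $A-ss\tp+I$ and the cubic form $\ell_3-T/3$. All
three are centered, and $\sqrt n(S,W,V)$ converges in law to a Gaussian triple
$(Z,W_\infty,V_\infty)$ with $Z\sim N_d(0,I)$. Put $Y\triangleq|S|+|W|+|V|$.

If $X_n$ is the mean of $n$ centered i.i.d.\ variables with a finite fourth
moment, then $n^2E[X_n^4]$ tends to the fourth moment of the normal limit of
$\sqrt nX_n$. Hence $n^2X_n^4$ is uniformly integrable, and so
$P(|X_n|>\delta)=o(n^{-2})$. The last two properties pass to $Y$.

With a bar denoting the sample mean,
\begin{equation}\label{loglik}
\bar\ell(\theta)=S\tp\theta-\tfrac12|\theta|^2+\tfrac12\theta\tp W\theta
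+\tfrac13T(\theta)+V(\theta)+R(\theta),
\end{equation}
where $R$ is the Taylor remainder after degree three. Put $u\triangleq\hat\theta$.
Then, for a constant $C$,
\begin{equation}\label{rem}
P\bigl(|\nabla R(u)|\le C|u|^3\bigr)=1-o(n^{-2}),\qquad
\nabla R(u)=\nabla L_4(u)+o_p(1)|u|^3 .
\end{equation}
Both statements come from Taylor's formula and (H2). The first uses
$P(\bar e>E[e]+1)=o(n^{-2})$. The second uses the uniform law of large numbers
for $\nabla^4\ell$, which is continuous and dominated by $e$.

Let $\Omega$ be the event that $u$ solves the likelihood equation,
$|u|\le\delta$, $Y\le\delta$ and $|\nabla R(u)|\le C|u|^3$. Then
$P(\Omega^c)=o(n^{-2})$, and on $\Omega$
\begin{equation}\label{score}
u-S=Wu+\tfrac13\nabla T(u)+\nabla V(u)+\nabla R(u).
\end{equation}
Fix $\delta$ so small that the right-hand side has norm at most $|u|/2$. Then
$|u|\le2|S|$, and \eqref{score} gives first $u-S=O(Y^2)$ and then
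$u-S=WS+\frac13\nabla T(S)+O(Y^3)$, with nonrandom constants. So, jointly with
the convergence above,
\begin{equation}\label{limit}
\sqrt n\,u\to Z,\qquad n(u-S)\to NZ,\qquad
N_{ij}\triangleq(W_\infty)_{ij}+\sum_kT_{ijk}Z_k .
\end{equation}
Since $E[As_k]=0$, the covariance of $(W_\infty)_{ij}$ and $Z_k$ is $-T_{ijk}$.
Thus $N$ is independent of $Z$, and
\begin{equation}\label{N2}
E|N|^2=E|A-ss\tp+I|^2-K_6=K_1-2K_3+K_5-d-K_6 .
\end{equation}

\emph{Step 3: The main identity.} We have
$\frac12|u|^2=\frac12|S|^2-\frac12|u-S|^2+u\tp(u-S)$. Evaluate the last term by
multiplying \eqref{score} by $u\tp$ and using Euler's identity for homogeneous
polynomials. On $\Omega$, \eqref{Dexp} becomes
\begin{equation}\label{key}
\begin{split}
D(u)={}&\tfrac12|S|^2-\tfrac12|u-S|^2+u\tp Wu+\tfrac{a+4}6T(u)\\
&+3V(u)+u\tp\nabla R(u)+D_4(u)+o(|u|^4).
\end{split}
\end{equation}
The part of \eqref{key} that is larger than $n^{-2}$ is
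\[
\Pi\triangleq\tfrac12|S|^2+S\tp WS+\tfrac{a+4}6T(S).
\]
The expected product of three centered sample means is $n^{-2}$ times the
expected product for one observation. So, exactly,
\begin{equation}\label{EPi}
E[\Pi]=\frac d{2n}+\frac1{n^2}\Bigl(K_3-K_5+d+\frac{a+4}6K_6\Bigr).
\end{equation}
The event $\Omega^c$ is negligible. H\"older's inequality gives
\[
E[|\Pi|;\Omega^c]=O\bigl(n^{-1}P(\Omega^c)^{1/2}+n^{-3/2}P(\Omega^c)^{1/4}\bigr)
=o(n^{-2}),
\]
and $E[D(u);\Omega^c]=o(n^{-2})$ by (H3) and the boundedness of $D$ near $0$.

On $\Omega$, \eqref{key} and $u-S=O(Y^2)$ show that $D(u)-\Pi=O(Y^4)$. Hence
$n^2(D(u)-\Pi)1_\Omega$ is uniformly integrable. By \eqref{rem} and
\eqref{limit} it converges in law to
\[
\Lambda\triangleq-\tfrac12|NZ|^2+2(NZ)\tp W_\infty Z
+\tfrac{a+4}6\nabla T(Z)\tp NZ+3V_\infty(Z)+4L_4(Z)+D_4(Z).
\]
Consequently $\ED=E[\Pi]+n^{-2}E[\Lambda]+o(n^{-2})$.

\emph{Step 4: The mean of $\Lambda$.} Express $W_\infty$ by $N$ and $Z$. Terms
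linear in $N$ have mean zero, so the first three terms contribute
$(2-\frac12)E|NZ|^2=\frac32E|N|^2$.

Gaussian regression gives
$E[V_\infty(\theta)\mid Z]=\sum_kE[\ell_3(\theta)s_k]Z_k$. Now evaluate $\rho_k$
and $\ell_k$ at $\theta=Z$, with the observation independent of $Z$. Then
$E[V_\infty(Z)]=E[\rho_1\ell_3]$. By Step 1, the multiples of $\rho_1\rho_3$ in
the last three terms of $\Lambda$ cancel, and these terms contribute
\begin{multline*}
E\bigl[-\tfrac32\rho_2^2+\tfrac a2\rho_1^2\rho_2
+\tfrac{(a-2)(a-3)}{24}\rho_1^4\bigr]\\
=-\tfrac38(2K_1+K_2)+\tfrac a4(2K_3+K_4)+\tfrac{(a-2)(a-3)}8K_5 .
\end{multline*}
Here we used $E[(Z\tp FZ)(Z\tp GZ)]=2\tr(FG)+\tr F\tr G$ for symmetric $F,G$.
Adding $\frac32$ times \eqref{N2} and the $n^{-2}$ coefficient of \eqref{EPi}
gives \eqref{cgen}.
\end{proof}

We turn to the model \eqref{model}. Its coefficient will be written in terms of
the location-scale family $e^{-\tau}f((\epsilon-m)e^{-\tau})$, which is the case
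$p=0$. At $(m,\tau)=0$ the scores of this family are $\psi(\epsilon)$ and
$\epsilon\psi(\epsilon)-1$, where $\psi\triangleq-f'/f$. Orthonormalize them in
this order to get
\[
w=\psi/\sqrt J\quad(J\triangleq E[\psi^2])\qquad\text{and}\qquad v.
\]
Let $(\zeta_1,\zeta_2)$ be the linear coordinates on the $(m,\tau)$-plane whose
scores are $(w,v)$. In these coordinates write $(b_{ij})$ and $(r_{ij})$ for the
$2\times2$ matrices $B$ and $A$ of \eqref{defA}, and $K_i^0$ and $c_0$ for the
values of $K_i$ and of $c$ in \eqref{cgen}. Finally put
\[
t_0\triangleq E[w^3],\qquad t_1\triangleq E[w^2v],\qquad
\gamma\triangleq E[b_{11}v],\qquad \xi\triangleq b_{12}-E[b_{12}w]\,w .
\]
All of these depend on $f$ and $\alpha$ alone, through one-dimensional integrals.

\begin{thm}\label{thm:reg}
If the model \eqref{model} satisfies {\upshape(H1)--(H3)}, then
\[
\ED=\frac{p+2}{2n}+\frac c{n^2}+o(n^{-2}),
\]
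where $c$ does not depend on $(\beta,\sigma)$ and is given by
\begin{equation}\label{creg}
\begin{split}
c={}&c_0+\frac{C_1p+C_2\,p(p+2)}{24}
+\frac{36E[(\psi')^2]+(3\alpha^2+1)E[\psi^4]}{96J^2}\,(M_1+2p)\\
&+\frac{t_0^2}{96}\Bigl\{2(2\alpha-3)(M_{2a}+3p)
+3(2\alpha+1)\bigl(M_{2b}+p(p+2)\bigr)\Bigr\},
\end{split}
\end{equation}
with $C_2=9\gamma^2-6a\gamma t_1$ and
\begin{align*}
C_1={}&18\bigl(2E[\xi^2]-\gamma^2-E[r_{11}r_{22}]\bigr)
+12(a-4)\bigl(2E[\xi wv]-\gamma t_1\bigr)\\
&+6aE[r_{11}v^2+r_{22}w^2]+6(a^2-5a+10)E[w^2v^2]+12(a-5)t_1^2-12 .
\end{align*}
\end{thm}

\begin{proof}
The likelihood ratio of $(\beta^*,\sigma^*)$ to the true $(\beta,\sigma)$ is that
of the location-scale family at $m=(\beta^*-\beta)\tp\tilde x/\sigma$ and
$\tau=\log(\sigma^*/\sigma)$. As $\zeta_1$ moves only $m$, and $x_0=1$, we can use
coordinates $(\vartheta_0,\dots,\vartheta_p,\vartheta_\sigma)$ with
$\zeta_1=\sum_{i=0}^p\vartheta_ix_i$ and $\zeta_2=\vartheta_\sigma$. In them
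$(\beta,\sigma)$ no longer appears, and
\[
s=\begin{pmatrix}w\tilde x\\ v\end{pmatrix},\qquad
B=\begin{pmatrix}b_{11}\tilde x\tilde x\tp&b_{12}\tilde x\\
b_{12}\tilde x\tp&b_{22}\end{pmatrix},\qquad E[ss\tp]=I .
\]
For $k=2,3$, the function $\psi^kf$ and its derivative are integrable by (H1), so
$kE[\psi^{k-1}\psi']=E[\psi^{k+1}]$. Since $b_{11}=w^2-\psi'/J$, we obtain
\begin{equation}\label{parts}
E[b_{11}w]=\tfrac12t_0,\quad E[b_{11}w^2]=\tfrac23E[w^4],\quad
E[b_{11}^2]=J^{-2}E[(\psi')^2]+\tfrac13E[w^4].
\end{equation}
Regressing $B$ on $s$ now gives
\begin{gather*}
A_{ij}=b_{11}x_ix_j-\tfrac12t_0w\sum_{k=0}^pm_{ijk}x_k-\gamma v\,\delta_{ij}
\quad(0\le i,j\le p),\\
A_{0\sigma}=r_{12},\qquad A_{i\sigma}=\xi x_i\quad(1\le i\le p),\qquad
A_{\sigma\sigma}=r_{22}.
\end{gather*}
Put $Q_1=M_1+2p$, $Q_a=M_{2a}+3p$ and $Q_b=M_{2b}+p(p+2)$. With all indices
running from $0$ to $p$, we have $m_{ij0}=\delta_{ij}$ and
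\[
E|\tilde x|^4=1+Q_1,\qquad \sum_{i,j,k}m_{ijk}^2=1+Q_a,\qquad
\sum_k\Bigl(\sum_im_{iik}\Bigr)^2=1+Q_b .
\]
Insert $s$ and $A$ in the definitions of the $K_i$. By the independence of
$\epsilon$ and $x$, and the orthogonality of $r_{ij}$ to $w$ and $v$,
\begin{align*}
K_1-K_1^0&=E[b_{11}^2]Q_1-\tfrac14t_0^2Q_a+p\bigl(2E[\xi^2]-\gamma^2\bigr),\\
K_2-K_2^0&=E[b_{11}^2]Q_1-\tfrac14t_0^2Q_b-p(p+2)\gamma^2+2pE[r_{11}r_{22}],\\
K_3-K_3^0&=E[b_{11}w^2]Q_1-\tfrac12t_0^2Q_a+p\bigl(2E[\xi wv]-\gamma t_1\bigr),\\
K_4-K_4^0&=E[b_{11}w^2]Q_1-\tfrac12t_0^2Q_b-p(p+2)\gamma t_1
+pE[r_{11}v^2+r_{22}w^2],\\
K_5-K_5^0&=E[w^4]Q_1+2pE[w^2v^2],\\
K_6-K_6^0&=t_0^2Q_a+3pt_1^2 .
\end{align*}
Apply \eqref{cgen} with $d=p+2$ and use \eqref{parts}. In $24(c-c_0)$ the
coefficients of $Q_1$, $Q_a$ and $Q_b$ are
\[
9J^{-2}E[(\psi')^2]+(3a^2-3a+1)E[w^4],\qquad
-\bigl(2a+\tfrac12\bigr)t_0^2,\qquad \bigl(\tfrac94-3a\bigr)t_0^2,
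\]
and those of $p$ and $p(p+2)$ are $C_1$ and $C_2$. With $a=(1-\alpha)/2$ this is
\eqref{creg}.
\end{proof}

\section{Homogeneous Explanatory Variables}\label{sec:homo}
Suppose that the law of $x$ is invariant under permutations of the coordinates.
In this section we follow the notation of \cite{SheenaReg}, where subscripts
record exponents: $m_4=E[x_1^4]$, $m_{22}=E[x_1^2x_2^2]$, $m_3=E[x_1^3]$,
$m_{21}=E[x_1^2x_2]$ and $m_{111}=E[x_1x_2x_3]$. Counting indices gives
\begin{equation}\label{homo}
\begin{gathered}
M_1=pm_4+p(p-1)m_{22},\qquad M_{2b}=p\bigl(m_3+(p-1)m_{21}\bigr)^2,\\
M_{2a}=pm_3^2+3p(p-1)m_{21}^2+p(p-1)(p-2)m_{111}^2 .
\end{gathered}
\end{equation}
So $c$ has degree at most three in $p$. Proposition 1 of \cite{SheenaReg} follows
at once.

\begin{prop}
If $f$ is even, then $c$ depends on the law of $x$ only through $M_1$. For
homogeneous $x$ it involves only $m_4$ and $m_{22}$, and has degree at most two
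in $p$.
\end{prop}
\begin{proof}
The function $\psi$ is odd, so $t_0=0$ in \eqref{creg}.
\end{proof}

For even $f$ the two scores are already orthogonal. With
$\tilde J\triangleq E[(\epsilon\psi-1)^2]$ we have
$v=(\epsilon\psi-1)/\tilde J^{1/2}$ and
\[
b_{11}=w^2-w'/J^{1/2},\qquad b_{12}=wv-v'/J^{1/2},\qquad
b_{22}=v^2-\epsilon v'/\tilde J^{1/2}.
\]
Formulas \eqref{cnormal} and \eqref{ct} below are stated with $M_1$, and hold
whether or not $x$ is homogeneous.

\subsection{Normal Errors}
Let $H_k$ be the monic Hermite polynomials in $\epsilon$. Then $w=H_1$,
$v=H_2/\sqrt2$, $b_{11}=H_2$, $r_{11}=0$, $\xi=r_{12}=H_3/\sqrt2$ and
$r_{22}=H_4/2$. This gives the first column of Table \ref{tab}, and
\begin{equation}\label{cnormal}
\begin{split}
96c={}&(9\alpha^2+39)M_1+\alpha^2(48p+84)+\alpha(24p^2+144p+200)\\
&+48p^2+240p+204 .
\end{split}
\end{equation}

\subsection{$t$ Errors}
For three degrees of freedom, put $\epsilon=\sqrt3\tan(\omega/2)$ and
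$\chi=\cos\omega$. Then $\omega$ has density $(1+\chi)/(2\pi)$ on $(-\pi,\pi)$,
$J=2/3$ and $\tilde J=1$. The functions
\[
1,\qquad w=\sqrt2\sin\omega,\qquad v=1-2\chi,\qquad U\triangleq4\chi^2-2\chi-1
\]
are orthonormal, with $w^2=1+\frac12v-\frac12U$ and $v^2=1+v+U$. Moreover
\[
b_{11}=\tfrac54v-\tfrac34U,\qquad b_{12}=-3\chi w,\qquad
b_{22}=\tfrac12v+\tfrac32U,
\]
so $r_{11}=-\frac34U$, $\xi=r_{12}=-3(\chi-\frac14)w$ and $r_{22}=\frac32U$. This
gives the second column of Table \ref{tab}, and
\begin{equation}\label{ct}
\begin{split}
384c={}&(18\alpha^2+240)M_1+\alpha^2(60p+78)+\alpha(30p^2+144p+154)\\
&+195p^2+888p+477 .
\end{split}
\end{equation}

\begin{table}[ht]
\centering
\caption{The constants of Theorem \ref{thm:reg}}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $N(0,1)$ & $t(3)$\\ \hline
$J^{-2}E[(\psi')^2],\ E[w^4],\ E[w^2v^2]$ & $1,\ 3,\ 5$ & $\frac{13}8,\ \frac32,\ 1$\\ \hline
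$t_1,\ \gamma$ & $\sqrt2,\ \sqrt2$ & $\frac12,\ \frac54$\\ \hline
$E[\xi^2],\ E[\xi wv]$ & $3,\ 3$ & $\frac{27}{16},\ \frac98$\\ \hline
$E[r_{11}r_{22}],\ E[r_{11}v^2+r_{22}w^2]$ & $0,\ 0$ & $-\frac98,\ -\frac32$\\ \hline
$K_1^0,\dots,K_6^0$ & $12,6,12,6,28,14$ &
$\frac{99}{16},\frac9{16},\frac{33}8,\frac38,\frac{13}2,\frac74$\\ \hline
\end{tabular}
\end{table}

\subsection{Skew-Normal Errors}
For $f(\epsilon)=2\phi(\epsilon)\Phi(b\epsilon)$, use \eqref{creg} with
$\psi=\epsilon-b\phi(b\epsilon)/\Phi(b\epsilon)$. The integrals require numerical
evaluation, which we do not repeat. The dependence on the third moments is
nevertheless explicit. With $\lambda=t_0^2/24$, \eqref{creg} and \eqref{homo}
show that $m_3^2$ and $m_3m_{21}$ have the coefficients
\[
\tfrac52\lambda\,p\bigl(\alpha-\tfrac3{10}\bigr)\qquad\text{and}\qquad
3\lambda\,p(p-1)\bigl(\alpha+\tfrac12\bigr).
\]
The Monte Carlo values in \cite{SheenaReg} for $b=3$ are $0.217p(\alpha-0.302)$
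and $0.260p(p-1)(\alpha+0.500)$, which fit these with $\lambda\approx0.087$.

\subsection{Comparison with the printed coefficients}
The expansions in Section 3 of \cite{SheenaReg} differ from \eqref{cnormal} and
\eqref{ct}. The reason is that the program in its Appendix B departs in two
places from its general formula.
\begin{enumerate}
\item In the $n^{-2}$ term the program takes the dimension to be $p$ rather than
$p+2$. The explicit occurrences of $d$ in \eqref{sheena} below, including those
in $U_1$ and $U_2$, sum to $-12d$. So this adds $1$ to $c$.
\item The first term of \texttt{ll12} contains $\eta_{(00)(00)}=E[(\psi')^2]$
instead of $\eta_{(00)00}=-E[\psi'\psi^2]$. By \eqref{parts} this adds
$E[b_{11}^2]M_1$ to $L12$, whose coefficient in \eqref{sheena} is
$6a-18=-3(\alpha+5)$.
\end{enumerate}
The program therefore returns
\[
c+1-\tfrac18(\alpha+5)E[b_{11}^2]M_1 .
\]
Here $E[b_{11}^2]$ is $2$ for $N(0,1)$ and $17/8$ for $t(3)$. Applying this
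change to \eqref{cnormal} and \eqref{ct} reproduces exactly the expansions
printed for general $\alpha$.

An exact calculation confirms the corrected value. Let $\epsilon$ and $x$ be
normal, $\sigma=1$ and $\alpha=-1$. Then
$2D=|\hat\beta-\beta|^2+\hat\sigma^2-1-\log\hat\sigma^2$, where
\[
n\hat\sigma^2\sim\chi^2_{n-p-1},\qquad
E|\hat\beta-\beta|^2=\frac1n+\Bigl(1+\frac1n\Bigr)\frac p{n-p-2}
\]
by the formula for the mean of an inverse Wishart matrix. Since
$E[\log\chi^2_k]=\log k-1/k-1/(3k^2)+O(k^{-4})$, we get $c=(9p^2+30p+11)/12$.
This is \eqref{cnormal} with $M_1=p(p+2)$. For $p=10$ it equals $1211/12$, while
\cite{SheenaReg} has $-217/12$. The required sample size defined there, which
solves $6/n+c/n^2=21/400$, becomes about $129$ instead of $111$.

\section{Summary and Discussion}
\begin{itemize}
\item After the likelihood equation is multiplied by the estimation error, the
loss is a cubic polynomial in sample means plus a term of order $n^{-2}$. The
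mean of the polynomial is exact, and that of the other term comes from a Gaussian
limit.
\item For regression, the $n^{-2}$ coefficient is the affine function
\eqref{creg} of $M_1$, $M_{2a}$ and $M_{2b}$. The third moments of $x$ drop out
exactly when $E[\psi^3]=0$.
\item The coefficient of $M_1$ is positive for every $\alpha$ and every
admissible $f$. The finding in \cite{SheenaReg} that large fourth moments make
estimation easier for the usual values of $\alpha$ is an effect of the program.
\end{itemize}

\appendix
\section{Calculation of the geometric terms}\label{app:geo}
We check that \eqref{cgen} is the coefficient in equation (9) of
\cite{SheenaReg}. In terms of the contractions $L11,\dots,L26$ defined there,
that equation reads
\begin{equation}\label{sheena}
\begin{split}
24c={}&a^2(3F+3L23-X)+a(3F-5L23-6L24+X)\\
&+12U_1-2V_1-V_2+L23+9L24+8(V_1-V_2)-9F,
\end{split}
\end{equation}
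where $X=6(V_1-U_1)+3(V_2-U_2)-3d^2-6d$ and
\begin{align*}
U_1&=L14-L25-d,& V_1&=L11+L14-L21-L25,\\
U_2&=L15-L26-d^2,& V_2&=L12+L15-L22-L26,
\end{align*}
and $F=2(L11-L21)+L12-L22+L13-L23$. Here $L13=K_5$, $L23=K_6$ and
$L24=\sum_k(\sum_iT_{iik})^2$.

Let $H$ and $G$ be the residuals of $\nabla^2\ell(0)$ and $ss\tp$ after
regression on $1,s_1,\dots,s_d$. Then $H=A-G$, and the definitions say that
\[
U_1=E|H|^2,\quad U_2=E[(\tr H)^2],\quad V_1=E[\tr(HA)],\quad V_2=E[\tr H\tr A].
\]
By orthogonality, $E[\tr(AG)]=K_3$, $E[\tr A\tr G]=K_4$, $E|G|^2=K_5-d-K_6$ and
$E[(\tr G)^2]=K_5-d^2-L24$. Hence
\begin{align*}
V_1&=K_1-K_3,& V_1-U_1&=K_3-K_5+K_6+d,\\
V_2&=K_2-K_4,& V_2-U_2&=K_4-K_5+L24+d^2,
\end{align*}
and $F=2K_3+K_4-2K_5+K_6+L24$. The coefficients of $a^2$, $a$ and $1$ in
\eqref{sheena} are therefore
\[
3K_5,\qquad 12K_3+6K_4-15K_5+4K_6,\qquad
18K_1-9K_2-48K_3+30K_5-20K_6-12d,
\]
as in \eqref{cgen}.

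\section{The regularity conditions}\label{app:cond}
\emph{Sheena's assumptions.} The introduction of \cite{SheenaReg} mentions three
derivatives of $f$, but the theorem it quotes is proved under Conditions C.1 and
C.2 of \cite{SheenaGen}. These require five derivatives, differentiation under
the integral sign, and bounded moments of sufficiently high order for three kinds
of variables: $\sqrt n(\hat\theta-\theta_0)$, the centered and normalized sample
means of the first four derivatives of $\ell$, and the averaged fifth derivative
in the Taylor remainder of the likelihood equation.

Our proof holds under these conditions too. Markov's inequality gives (H2). The
envelope $e$ was used only to obtain finite fourth moments and \eqref{rem}. Under
C.2 we have, for $u$ near $0$, $\nabla R(u)=\nabla\bar\ell_4(u)+O(X_n|u|^4)$ with
$X_n$ bounded in moments, so \eqref{rem} follows from Markov's inequality and the
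law of large numbers. Finally, \cite{SheenaGen} takes the Taylor remainder of the
loss to be $O(|\hat\theta-\theta_0|^5)$ inside the expectation, and with C.2 this
implies (H3).

\medskip\noindent
\emph{Cases where the conditions hold.} Let $|\alpha|<1$ and let $x$ have moments
of all orders. For normal and skew-normal errors, the derivatives of $\ell$ are
bounded near $\theta_0$ by a polynomial in $|\epsilon|$ and $|x|$. The bounds
$f\le2\phi$ and $f_\theta^af_0^{1-a}\le f_\theta+f_0$ then give (H1) by dominated
convergence. For $t$ errors the derivatives of $\ell$, and the integral over $y$
of the local supremum of $f_\theta$, are bounded by polynomials in $|x|$ alone,
which again gives (H1).

On the event $\{Y\le\delta^2,\ \bar e\le E[e]+1\}$, which has probability
$1-o(n^{-2})$, \eqref{loglik} gives $\bar\ell\le-\delta^2/2+O(\delta^3)<0$ on the
sphere $|\theta|=\delta$ when $\delta$ is small. As $\bar\ell(0)=0$, there is a
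local maximum inside. If $f$ is log-concave, $\bar\ell$ is concave in
$(\beta/\sigma,1/\sigma)$ and hence negative outside the sphere, which proves
(H2). So for normal and skew-normal errors all three conditions hold. For $t$
errors, (H2) for the global maximizer remains an assumption, as it is in
\cite{SheenaGen}.

\medskip\noindent
\emph{Cases where they fail.} Condition (H3) cannot be omitted. With normal errors
and $\alpha=3$, the loss is infinite when $\hat\sigma^2<\sigma^2/2$, so the risk
is infinite for every $n$. Under (H1) and (H2) alone, our proof gives the same
expansion for $E[\min\{D(\hat\theta),1\}]$. The $t$ and Pareto laws of index
$4.2$, used in \cite{SheenaReg} to supply values for the moments of $x$, have
$E[x_i^6]=\infty$. They satisfy neither (H1) nor C.2, and we make no claim about
the risk for them.

\end{document}
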